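\documentclass{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\actions}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\I}{\mathbb{I}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\KL}{\mathbf{d}_{\mathrm{KL}}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Reg}[1]{\mathrm{Regret}_{\mathrm{#1}}}
\newcommand{\PS}{\pi_{\mathrm{PS}}}
\newcommand{\LOS}{\pi_{\mathrm{LOS}}}
\allowdisplaybreaks

\title{Non-Stationary Bandit Learning at the Exact Price of Predictive Information}
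\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a $K$-armed bandit with rewards in $[0,1]$ and cumulative predictive information $\Delta$, predictive sampling is known to incur regret at most $\sqrt{KT\Delta/2}$ against an oracle that sees all future rewards. The same guarantee against an oracle that sees all past rewards was known only for reversible bandits. We replace the bound by $T\varphi_K(\Delta/T)$, where $\varphi_K$ is an explicit and strictly smaller function, and we prove that $\varphi_K$ is the exact long-run minimax regret for every $K$ and every information rate. A new algorithm, leave-one-out sampling, attains this bound without reversibility, against an oracle that sees both the past and the future. We also show that, for regret against the future, $\Delta$ can be replaced by the part of it that concerns future oracle actions. In Gaussian bandits, we reduce the factor $K$ in the bound for predictive sampling to $O(\ln K)$ and, under a margin condition, improve the order $\sqrt{T\Delta}$ to $T^{1/3}\Delta^{2/3}$ up to a logarithm.
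\end{abstract}

\section{Introduction}

Predictive sampling (PS), due to \citet{lkv}, is a variant of Thompson sampling (TS) for non-stationary bandits. At each timestep it simulates the future reward vectors and selects the action that would look best if the simulation were real. Its main guarantee involves the cumulative predictive information
\[
\Delta_{1:T}=\sum_{t=1}^T\I(R_{t+1:\infty};R_t\mid R_{1:t-1}),
\]
where $R_t$ is the vector of rewards of the $K$ actions at time $t$. Theorem~4 of \citet{lkv} states that, for $\sigma$-sub-Gaussian rewards,
\begin{equation}\label{eq:old}
\Reg{F}(T;\PS)\le\sqrt{2K\sigma^2\,T\,\Delta_{1:T}}.
\end{equation}
For rewards in $[0,1]$ the right-hand side is $\sqrt{KT\Delta_{1:T}/2}$.

The left-hand side is the \emph{foresight regret}, whose oracle sees all future rewards. The \emph{hindsight regret}, whose oracle sees all past rewards, is the more meaningful quantity, because it bounds the loss relative to an optimal policy. The bound \eqref{eq:old} was transferred to hindsight regret only for reversible reward processes. Moreover, $\Delta_{1:T}$ is usually linear in $T$, so the content of \eqref{eq:old} is a relation between two rates: regret per timestep and information per timestep. The best possible such relation was not known.

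We determine this relation and remove the reversibility assumption. With $\kl$ denoting the divergence between two Bernoulli distributions, let
\begin{equation}\label{eq:phi}
\varphi_K(\delta)=\inf_{\eta>0}\frac{\delta+\Lambda_K(\eta)}{\eta},
\qquad
\Lambda_K(\eta)=\kl\left(\frac1K\,\Big\|\,\frac{e^\eta-1}{e^{K\eta}-1}\right).
\end{equation}
This function satisfies $\varphi_K(\delta)<\sqrt{(K-1)\delta/2}$ for all $\delta>0$. Our contributions are as follows; the first three concern rewards in $[0,1]$.
\begin{enumerate}
\item[(1)] PS has foresight regret at most $T\varphi_K(\Delta_{1:T}/T)$. For every $K$ and $\delta>0$, no policy can guarantee a long-run average regret below $\varphi_K(\delta)$ at information rate $\delta$, even in reversible bandits (Theorems~\ref{thm:main} and~\ref{thm:lower}).
\item[(2)] Leave-one-out sampling (LOS) attains the same bound in every bandit, reversible or not, against an oracle that sees all reward vectors except the current one (Theorem~\ref{thm:main}). PS does not attain it, but does satisfy the original bound against this stronger oracle (Theorem~\ref{thm:ps}).
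\item[(3)] Targeting the future actions of the foresight oracle replaces $\Delta_{1:T}$ by a quantity that is never larger, is always finite, and can be smaller by an arbitrary factor (Theorem~\ref{thm:actions}).
\item[(4)] In Gaussian bandits, PS has regret at most $\sqrt{8\sigma^2T\Delta_{1:T}\ln K}$ against the stronger oracle. Under a margin condition, its regret is at most of order $T^{1/3}\Delta_{1:T}^{2/3}$ up to a logarithm (Theorem~\ref{thm:gauss}).
\end{enumerate}

\textbf{Structure of the paper}\quad Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:motivation} gives two examples. Sections~\ref{sec:model} and~\ref{sec:los} define the model and the algorithms. Section~\ref{sec:regret} states the results, and Section~\ref{sec:conclusion} lists what remains open. Proofs are in the appendix.

\section{Related Work}\label{sec:related}

\paragraph{Non-Stationary Bandit Learning}
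The model, PS, the hindsight and foresight regrets, and the use of predictive information all come from \citet{lkv}. Their lower bound exhibits one bandit with linear regret and does not track $K$ or $\Delta_{1:T}$. They leave open both the analysis of non-reversible bandits and the merits of other learning targets, such as future optimal actions. \citet{zhu} extend their upper bound to linear contextual bandits driven by a reversible Markov chain.

\citet{minrusso} bound the regret of TS against latent optimal actions $A^*_{1:T}$ by $\sqrt{2K\sigma^2T\,\Ent(A^*_{1:T})}$. They also give a rate-distortion extension and a lower bound for a family of problems. \citet{song} obtain twice this entropy bound for an information-directed algorithm that targets future optimal actions. For $K$-armed bandits, Theorem~\ref{thm:actions} sharpens these upper bounds.

\paragraph{Information-Theoretic Regret Analysis}
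We start from the probability-matching argument of \citet{rvr16}. In place of a ratio we bound regret minus a multiple of information, in the spirit of \citet{foster}. The new step is an exact inequality for each action, together with a concavity property that identifies the worst posterior. In stationary bandits, non-Shannon potentials give sharper bounds of a different kind \citep{ls19}. Our information budget refines the telescoping argument of \citet{lkv} by using a term that they discard. Over a finite horizon, cumulative predictive information is the dual total correlation of \citet{han}; see \citet{abdallah}.

Logarithmic dependence on $K$ is familiar for TS with Gaussian priors \citep{rvr14}. Our Gaussian analysis combines a selection-bias estimate in the style of \citet{russozou} with the margin argument of \citet{tsybakov}. Exploration by imputing missing rewards is studied by \citet{cai}.

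\paragraph{Lower Bounds and Random Codes}
Hiding one better action among $K$ is the classical construction of \citet{auer}. For the related problem of bandits with expert advice, \citet{chase} prove a lower bound of optimal order using an adaptive adversary. We use the soft-covering method of \citet{wyner}, with the union bound over doubly exponentially small failure probabilities that \citet{gcp} use for wiretap channels.

\section{Motivation}\label{sec:motivation}

\subsection{One Good Coin Among $K$}

Suppose that one of $K$ coins has bias $\alpha$, the others have bias $\beta<\alpha$, and the good coin moves according to a hidden schedule. An agent who considers all positions equally likely loses $(1-1/K)(\alpha-\beta)$ per toss. Each toss gives her
\begin{equation}\label{eq:J}
J_K(\alpha,\beta)=\I(X;Y),\qquad X\sim\Ber(1/K),\quad Y\mid X\sim\Ber\big(\beta+(\alpha-\beta)X\big),
\end{equation}
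nats of information about the schedule. If the schedule is a well-chosen codeword with slightly more than $J_K(\alpha,\beta)$ nats per toss, she never catches up. We will see that $\varphi_K(\delta)$ is the largest loss of this form subject to $J_K(\alpha,\beta)\le\delta$, and that no bandit is harder.

\subsection{The Future Alone Can Mislead}

When the past and the future carry different information, PS can do worse than uniformly random play.

\begin{example}[\bf Two Coins with Hints]\label{ex:hints}
For $t=2,\dots,T$, coin $W_t\in\{1,2\}$ pays $1$ and the other coin pays $0$. Each of these timesteps has an unobserved hint $S_t\in\{0,1\}$. The pairs $(W_t,S_t)$ are i.i.d., with
\[
\Pr(S_t=1)=\tfrac34,\qquad \Pr(W_t=1\mid S_t=1)=\tfrac59,\qquad\Pr(W_t=1\mid S_t=0)=0.
\]
The vector $R_1$ encodes $W_{2:T}$ by a one-time pad: each coordinate alone is uniform noise, while the two together determine $W_{2:T}$ (Appendix~\ref{app:lower} gives the encoding). The vector $R_{T+1}$ encodes $S_{2:T}$, and later rewards are zero.
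\end{example}

The future reveals the hint, so PS samples a hint and selects coin~1 with probability $3/4$. That coin wins with probability $5/12$, so PS earns $\frac34\cdot\frac5{12}+\frac14\cdot\frac7{12}=\frac{11}{24}$ per toss. The hindsight oracle earns $1$. The hindsight regret of PS is thus $\frac{13}{24}(T-1)$, which exceeds $T/2$ for $T\ge14$. Since $\varphi_2\le1/2$, a different learning target is needed to attain $\varphi_K$ without reversibility.

\section{Models and Definitions}\label{sec:model}

A \emph{bandit} consists of a set $\actions$ of $K\ge2$ actions and a process $\{R_t\}_{t\ge1}$ of integrable vectors $R_t=(R_{t,a}:a\in\actions)$, whose law is known to the agent. We write $R_{-t}=(R_{1:t-1},R_{t+1:\infty})$. The bandit is \emph{reversible} if $(R_1,\dots,R_T)$ and $(R_T,\dots,R_1)$ have the same law for every $T$. The \emph{environment} comprises the rewards and any latent variables used to generate them.

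At time $t$ the agent selects $A_t$ and observes $O_t=(A_t,R_{t,A_t})$. The history is $H_t=O_{1:t}$. A \emph{policy} makes $A_t$ a function of $H_{t-1}$ and a fresh random seed, the seeds being independent of the environment. Rewards are \emph{$\sigma$-sub-Gaussian} if, for all $t$, $a$ and $\lambda\in\mathbb R$, almost surely
\[
\E\big[e^{\lambda(R_{t,a}-\E[R_{t,a}\mid H_{t-1}])}\mid H_{t-1}\big]\le e^{\lambda^2\sigma^2/2}.
\]
This is the assumption behind \eqref{eq:old}.

We write $\Ent$ for entropy, $\I$ for mutual information and $h$ for the binary entropy function. Information is in nats throughout, including in \eqref{eq:old}, where nats give a stronger statement than bits.

\section{Leave-One-Out Sampling}\label{sec:los}

All agents in this paper imitate an oracle by posterior sampling.

\begin{definition}[\bf Matching Agent]
For each $t$, let $B_t\in\actions$ be a function of the environment and $H_{t-1}$. An agent \emph{matches} $\{B_t\}$ if it draws $A_t$ from $\Pr(B_t\in\cdot\mid H_{t-1})$.
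\end{definition}

Ties are broken by a fixed order on $\actions$. PS is the agent that matches
\[
B^{\mathrm{PS}}_t=\arg\max_a\E[R_{t,a}\mid H_{t-1},R_{t+1:\infty}].
\]
LOS is the agent that matches
\[
B^\circ_t=\arg\max_a\mu_{t,a},\qquad\text{where }\mu_t=\E[R_t\mid R_{-t}].
\]
That is, at each timestep LOS
\begin{enumerate}
\item \textbf{samples} the unobserved past rewards and all future rewards from their joint posterior,
\item \textbf{estimates} $R_t$ by its conditional mean given the completed table, from which only time $t$ is missing,
\item \textbf{selects} the action with the largest estimate.
\end{enumerate}
Like PS, it has no tuning parameter and does not use the horizon. If the reward vectors are exchangeable, then $R_{-t}$ and $R_{t+1:\infty}$ both identify the reward distribution, and LOS, PS and TS coincide. If the reward vectors are independent, then LOS is greedy and hence optimal.

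\section{Regret Analyses}\label{sec:regret}

\subsection{Three Notions of Regret}

\begin{definition}[\bf Regret]
The hindsight regret $\Reg{H}(T;\pi)$, foresight regret $\Reg{F}(T;\pi)$ and leave-one-out regret $\Reg{L}(T;\pi)$ of a policy $\pi$ are given by
\[
\sum_{t=1}^T\E\Big[\max_{a\in\actions}\E[R_{t,a}\mid\chi_t]-R_{t,A_t}\Big]
\]
with $\chi_t=R_{1:t-1}$, $\chi_t=R_{t+1:\infty}$ and $\chi_t=R_{-t}$, respectively.
\end{definition}

By Jensen's inequality, $\Reg{L}\ge\max\{\Reg{H},\Reg{F}\}$ in every bandit.

\subsection{An Information Budget}

For any policy, define
\[
G_t=\I(R_{t+1:\infty};O_t\mid H_{t-1}),\qquad
E_t=\I(R_t;R_{1:t-1}\mid H_{t-1},R_{t+1:\infty}).
\]
Here $G_t$ is what the agent learns about the future at time $t$. The term $E_t$ is the information in the unobserved past that expires at time $t$: it helps to predict $R_t$ even when all later rewards are known. \citet{lkv} show that $\sum_tG_t\le\Delta_{1:T}$. The same budget in fact pays for both terms.

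\begin{lemma}\label{lem:budget}
For all bandits, policies and $T$,
\[
\sum_{t=1}^T\I(R_{-t};O_t\mid H_{t-1})\le\sum_{t=1}^T(G_t+E_t)\le\Delta_{1:T}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:budget}. This lemma is what allows us to dispense with reversibility.

\subsection{Regret Bounds for Matching Agents}

The next theorem converts information into regret. It is proved in Appendix~\ref{app:general}.

\begin{theorem}\label{thm:general}
Suppose that an agent matches $\{B_t\}$ and that $\sum_{t=1}^T\I(B_t;O_t\mid H_{t-1})\le C$. Then
\[
\sum_{t=1}^T\E[R_{t,B_t}-R_{t,A_t}]\le
\begin{cases}
T\varphi_K(C/T)&\text{if rewards lie in }[0,1],\\[2pt]
\sqrt{2(K-1)\sigma^2TC}&\text{if rewards are $\sigma$-sub-Gaussian.}
\end{cases}
\]
\end{theorem}

The following proposition, proved in Appendix~\ref{app:phi}, relates $\varphi_K$ to the coins of \eqref{eq:J}.

\begin{proposition}\label{prop:phi}
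The function $\varphi_K$ is concave and nondecreasing, with $\varphi_K(0)=0$. Moreover:
\begin{enumerate}
\item[(a)] For $0<\delta<h(1/K)$, there are $0<\beta<\alpha<1$ with $J_K(\alpha,\beta)=\delta$ and $\varphi_K(\delta)=(1-1/K)(\alpha-\beta)$.
\item[(b)] For $\delta\ge h(1/K)$, $\varphi_K(\delta)=1-1/K$.
\item[(c)] For $\delta>0$, $\varphi_K(\delta)<\sqrt{(K-1)\delta/2}$, and the ratio of the two sides tends to $1$ as $\delta\to0$.
\end{enumerate}
\end{proposition}

For two actions and $\delta\le\ln2$, the curve is $\varphi_2(\delta)=\frac12-h^{-1}(\ln2-\delta)$, with $h^{-1}$ taking values in $[0,\frac12]$. For instance, $\varphi_2(1/4)\approx0.338$, whereas \eqref{eq:old} gives $0.5$ per timestep, which uniformly random play already guarantees.

\subsection{Regret Bounds for PS and LOS}

We can now state our main upper bound. It follows from Lemma~\ref{lem:budget} and Theorem~\ref{thm:general}.

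\begin{theorem}\label{thm:main}
In every bandit with rewards in $[0,1]$ and for all $T$,
\[
\Reg{F}(T;\PS)\le T\varphi_K\!\left(\frac{\Delta_{1:T}}T\right)
\qquad\text{and}\qquad
\Reg{L}(T;\LOS)\le T\varphi_K\!\left(\frac{\Delta_{1:T}}T\right).
\]
For $\sigma$-sub-Gaussian rewards, both bounds hold with right-hand side $\sqrt{2(K-1)\sigma^2T\Delta_{1:T}}$.
\end{theorem}

Any upper bound on $\Delta_{1:T}$ may be substituted, including those of \citet{lkv} for hidden Markov and modulated Bernoulli bandits.

Example~\ref{ex:hints} shows that PS cannot replace LOS in the second inequality. Even so, PS needs no reversibility to meet its original bound for bounded rewards, or to meet it within a factor $\sqrt3$ for sub-Gaussian rewards.

\begin{theorem}\label{thm:ps}
For all $T$, $\Reg{L}(T;\PS)$ is at most $\sqrt{KT\Delta_{1:T}/2}$ if rewards lie in $[0,1]$, and at most $\sqrt{6K\sigma^2T\Delta_{1:T}}$ if rewards are $\sigma$-sub-Gaussian.
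\end{theorem}

Both theorems are proved in Appendix~\ref{app:main}.

\subsection{A Matching Lower Bound}

\begin{theorem}\label{thm:lower}
For all $K\ge2$, $\delta>0$ and $\epsilon>0$, there exist $T_0$ and a reversible $K$-armed bandit with rewards in $[0,1]$ such that, for all $T\ge T_0$ and all policies $\pi$,
\[
\Delta_{1:T}\le\delta T
\qquad\text{and}\qquad
\min\{\Reg{H}(T;\pi),\Reg{F}(T;\pi)\}\ge(\varphi_K(\delta)-\epsilon)T.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Together with Theorem~\ref{thm:main}, it determines the minimax regret.

\begin{corollary}\label{cor:minimax}
Fix $K\ge2$ and $\delta>0$. For each of the three notions of regret,
\[
\lim_{T\to\infty}\ \sup_{\Delta_{1:T}\le\delta T}\ \inf_\pi\ \frac{\mathrm{Regret}(T;\pi)}T=\varphi_K(\delta),
\]
where the supremum is over $K$-armed bandits with rewards in $[0,1]$. The limit is unchanged if the supremum is restricted to reversible bandits.
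\end{corollary}

Multiplying the rewards in Theorem~\ref{thm:lower} by $2\sigma$ and using Proposition~\ref{prop:phi}(c) shows that the sub-Gaussian constant $2(K-1)$ is also the best possible for any policy.

\subsection{Regret Bounds with Future Actions as the Learning Target}

By Corollary~\ref{cor:minimax}, further gains require a finer measure of information or a restricted class of bandits. We begin with the former. For actions $B_{1:T}$ that are functions of the environment alone, define
\[
\Theta_T(B)=\sum_{t=1}^T\I(B_{t:T};R_t\mid R_{1:t-1}).
\]
This counts only the new information that concerns decisions still to be made.

\begin{theorem}\label{thm:actions}
An agent that matches such a sequence satisfies the bounds of Theorem~\ref{thm:general} with $C=\Theta_T(B)$, and
\[
\Theta_T(B)\le\I(B_{1:T};R_{1:T})\le\Ent(B_{1:T}).
\]
For $B^{\mathrm F}_t=\arg\max_a\E[R_{t,a}\mid R_{t+1:\infty}]$, we also have $\Theta_T(B^{\mathrm F})\le\Delta_{1:T}$. In particular, for rewards in $[0,1]$, the agent that matches $\{B_t^{\mathrm F}\}$ has foresight regret at most $T\varphi_K(\Theta_T(B^{\mathrm F})/T)$.
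\end{theorem}

The proof is in Appendix~\ref{app:actions}. The agent that matches $\{B^{\mathrm F}_t\}$ is PS with the history omitted from its estimation step. Taking $B_t=A_t^*$ instead gives TS, and improves the entropy bound of \citet{minrusso}.

\begin{example}[\bf Common Shocks]
Let $\{C_t\}$ and $\{X_t\}$ be independent symmetric Markov chains on $\{0,1\}$ with uniform initial states and flip probabilities $1/4$ and $(1-\rho)/2$, where $0<\rho\le1/2$. Let $R_t=\frac12(C_t+X_t,\,C_t+1-X_t)$. Then $R_t$ determines $(C_t,X_t)$, and $B^{\mathrm F}_t$ is a one-to-one function of $X_{t+1}$. Hence
\[
\Delta_{1:T}\ge\big(h(\tfrac38)-h(\tfrac14)\big)T,\qquad
\Ent(B^{\mathrm F}_{1:T})\ge h(\tfrac14)T,\qquad
\Theta_T(B^{\mathrm F})\le T\,\I(X_2;X_1)\le\rho^2T.
\]
As $\rho\to0$, the third quantity becomes arbitrarily small relative to the other two.
\end{example}

\subsection{Regret Bounds in Gaussian Bandits}

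A bandit is \emph{Gaussian} if $\{R_{t,a}\}$ is a Gaussian process. Dependence across actions and times is arbitrary. The bandit has \emph{margin constant} $M$ if, for all $t\le T$ and $x>0$, the two largest coordinates of $\mu_t$ differ by at most $x$ with probability at most $Mx$. If each difference $\mu_{t,a}-\mu_{t,b}$, $a\neq b$, is Gaussian with standard deviation at least $s$, a union bound shows that $M=K^2/(2s)$ is valid.

\begin{theorem}\label{thm:gauss}
Consider a Gaussian bandit with $\Var(R_{t,a})\le\sigma^2$ for all $t$ and $a$, and let $\pi$ be PS or LOS. Then
\[
\Reg{L}(T;\pi)\le\sqrt{8\sigma^2\,T\,\Delta_{1:T}\ln K}.
\]
If the bandit also has margin constant $M$ and $\Delta_{1:T}>0$, then
\[
\Reg{L}(T;\pi)\le6\,(MT)^{1/3}\big(\sigma^2\Delta_{1:T}\,\ell\big)^{2/3},
\qquad
\ell=\ln\left(eK\Big(1+\frac{T}{M^2\sigma^2\Delta_{1:T}}\Big)\right).
\]
\end{theorem}

The proof is in Appendix~\ref{app:gauss}. The theorem covers the AR(1) bandits for which \citet{lkv} implement PS.

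\begin{example}[\bf AR(1) Bandit]
Let $R_{t,a}$ equal $\theta_{t,a}$ plus independent $\mathcal N(0,1)$ noise, where the $\{\theta_{t,a}\}_t$ are independent steady-state Gaussian AR(1) processes with unit variance and coefficient $\gamma\in(0,1)$. The variance $v_t=\Var(\theta_{t,a}\mid R_{1:t-1})$ obeys $v_{t+1}=\gamma^2v_t/(1+v_t)+1-\gamma^2$ and converges to $\sqrt{1-\gamma^2}$. The $t$-th term of $\Delta_{1:T}$ is at most $\I(\theta_t;R_t\mid R_{1:t-1})\le Kv_t/2$. Also $\Var(\mu_{t,a})\ge\Var(\E[R_{t,a}\mid R_{t+1,a}])=\gamma^2/2$, so we may take $s=\gamma$.

For fixed $K$ and $\gamma\to1$, these estimates and \eqref{eq:old} bound the long-run average regret of PS by $O((1-\gamma)^{1/4})$. Theorem~\ref{thm:gauss} gives $O\big((1-\gamma)^{1/3}\ln^{2/3}\frac1{1-\gamma}\big)$.
\end{example}

\section{Concluding Remarks}\label{sec:conclusion}

For rewards in $[0,1]$, predictive information arriving at rate $\delta$ costs exactly $\varphi_K(\delta)$ per timestep in the worst case. PS attains this value against the foresight oracle, and LOS attains it against all three oracles, with no assumption of reversibility.

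Some questions remain. Our lower bound holds as $T\to\infty$ with $K$ and $\delta$ fixed, and it uses dependent actions. We do not know the minimax curve for independent actions. We also have no matching lower bound for Theorem~\ref{thm:gauss}, and do not claim that the exponent it gives for AR(1) bandits is optimal.

\appendix

\section{Information-Theoretic Tools}

We use the chain rule, data processing, and the inequalities of Pinsker and Fano in their standard forms \citep{gray}. We also use $\int(\sqrt{dP}-\sqrt{dQ})^2\le\KL(P\|Q)$ and the Donsker--Varadhan inequality
\begin{equation}\label{eq:dv}
\KL(P\|Q)\ge\E_P[f]-\ln\E_Q[e^f],
\end{equation}
which is an equality when $dP\propto e^f\,dQ$. If $Y$ is $\sigma$-sub-Gaussian under $Q$, taking $f=\lambda Y$ and optimizing over $\lambda$ gives
\begin{equation}\label{eq:sg}
(\E_P[Y]-\E_Q[Y])^2\le2\sigma^2\,\KL(P\|Q).
\end{equation}

\section{The Information Budget: Proof of Lemma~\ref{lem:budget}}\label{app:budget}

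We prove a more general statement, which we use again for Theorem~\ref{thm:actions}.

\begin{lemma}\label{lem:telescope}
Let $Z_0,\dots,Z_T$ be functions of the environment such that each $Z_t$ is a function of $Z_{t-1}$. For any policy,
\[
\sum_{t=1}^T\Big[\I(Z_t;O_t\mid H_{t-1})+\I(Z_{t-1};R_{1:t-1}\mid H_{t-1},Z_t)\Big]\le\sum_{t=1}^T\I(Z_t;R_t\mid R_{1:t-1}).
\]
\end{lemma}

\begin{proof}
Assume that the right-hand side is finite. Let $D_t=\I(Z_{t-1};R_{1:t-1}\mid H_{t-1})$, so that $D_1=0$. Since $Z_t$ is a function of $Z_{t-1}$,
\begin{equation}\label{eq:t1}
D_t=\I(Z_t;R_{1:t-1}\mid H_{t-1})+\I(Z_{t-1};R_{1:t-1}\mid H_{t-1},Z_t).
\end{equation}
Given $R_{1:t-1}$, the history $H_{t-1}$ is independent of the environment. Hence
\begin{equation}\label{eq:t2}
\I(Z_t;R_{1:t}\mid H_{t-1})=\I(Z_t;R_{1:t-1}\mid H_{t-1})+\I(Z_t;R_t\mid R_{1:t-1}).
\end{equation}
Given $(R_{1:t},H_{t-1})$, the observation $O_t$ is independent of the environment. Hence
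\begin{equation}\label{eq:t3}
\I(Z_t;R_{1:t}\mid H_{t-1})=\I(Z_t;R_{1:t},O_t\mid H_{t-1})=\I(Z_t;O_t\mid H_{t-1})+D_{t+1}.
\end{equation}
Combining \eqref{eq:t1}--\eqref{eq:t3},
\[
\I(Z_t;O_t\mid H_{t-1})+\I(Z_{t-1};R_{1:t-1}\mid H_{t-1},Z_t)+D_{t+1}=D_t+\I(Z_t;R_t\mid R_{1:t-1}).
\]
By induction all terms are finite. Sum over $t$ and use $D_{T+1}\ge0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:budget}]
Taking $Z_t=R_{t+1:\infty}$ in Lemma~\ref{lem:telescope} gives $\sum_t(G_t+E_t)\le\Delta_{1:T}$. By the chain rule,
\[
\I(R_{-t};O_t\mid H_{t-1})=G_t+\I(R_{1:t-1};O_t\mid H_{t-1},R_{t+1:\infty}).
\]
The observation $O_t$ is a function of $R_t$, $H_{t-1}$ and an independent seed. By data processing, the last term is at most $E_t$.
\end{proof}

\section{From Information to Regret: Proof of Theorem~\ref{thm:general}}\label{app:general}

Fix $\eta>0$. For $p\in(0,1)$, let
\[
s=\frac\eta p,\qquad q=\frac{e^\eta-1}{e^s-1},\qquad g(p)=p\,\kl(p\|q),
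\]
and set $g(0)=g(1)=0$. Note that $Kg(1/K)=\Lambda_K(\eta)$.

\begin{lemma}\label{lem:cov}
If $X\sim\Ber(p)$ and $Y\in[0,1]$, then $\eta\,\Cov(X,Y)\le p\,\I(X;Y)+g(p)$. For $p\in(0,1)$, equality holds if $Y$ is binary, $\Pr(X=1\mid Y=0)=q$, and $\Pr(X=1\mid Y=1)=qe^{s-\eta}$.
\end{lemma}

\begin{proof}
The cases $p\in\{0,1\}$ are trivial. Otherwise, let $c(y)=\ln\E[e^{sy(X'-p)}]$ with $X'\sim\Ber(q)$. This function is convex, $c(0)=0$, and $c(1)=\ln(1-q+qe^s)-\eta=0$. So $c\le0$ on $[0,1]$, and \eqref{eq:dv} gives
\[
\KL\big(\Pr(X\in\cdot\mid Y)\,\|\,\Ber(q)\big)\ge sY\,\E[X-p\mid Y]-c(Y)\ge sY\,\E[X-p\mid Y].
\]
The left-hand side has mean $\I(X;Y)+\kl(p\|q)$, and the right-hand side has mean $s\,\Cov(X,Y)$. Multiply by $p$. Under the stated conditions, $c(Y)=0$ and the law of $X$ given $Y$ is the exponential tilt for which \eqref{eq:dv} is an equality.
\end{proof}

\begin{lemma}\label{lem:concave}
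The function $g$ is concave on $[0,1]$.
\end{lemma}

\begin{proof}
Since $g\ge0$ and $g(0)=g(1)=0$, it suffices to show that $g''\le0$ on $(0,1)$. Let
\[
\psi(x)=\ln\frac{\sinh(x/2)}{x/2},
\]
so that $\psi(0)=\psi'(0)=0$ and $e^x-1=xe^{x/2+\psi(x)}$.

We first check that $\psi''$ is nonincreasing on $(0,\infty)$. We have $4\psi'''(2z)=\cosh z/\sinh^3z-1/z^3$, so the claim is Lazarevi\'c's inequality $\sinh z\,(\cosh z)^{-1/3}\ge z$. It holds because both sides vanish at $0$ and the left-hand side has derivative $\frac23(\cosh z)^{2/3}+\frac13(\cosh z)^{-4/3}\ge1$, by the AM--GM inequality.

Let $u=s-\eta=(1-p)s$. Then
\[
q=p\,e^{-u/2+\psi(\eta)-\psi(s)},\qquad 1-q=(1-p)\,e^{\eta/2+\psi(u)-\psi(s)}.
\]
Since $pu=(1-p)\eta$, it follows that
\[
g(p)=p\,\psi(s)-p^2\psi(\eta)-p(1-p)\,\psi(u).
\]
Differentiating twice, with $ds/dp=du/dp=-s/p$,
\[
g''(p)=\frac{s^2}p\big[\psi''(s)-(1-p)\psi''(u)\big]-2\psi(\eta)-2\big[s\psi'(u)-\psi(u)\big].
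\]
Let $m=\psi''(s)$, so that $\psi''\ge m$ on $[0,s]$. The first term is at most $ms^2$. Next, $2\psi(\eta)\ge m\eta^2$. Finally,
\[
2\big[s\psi'(u)-\psi(u)\big]=2\int_0^u(\eta+x)\psi''(x)\,dx\ge m(2\eta u+u^2).
\]
Therefore $g''(p)\le m\big(s^2-(\eta+u)^2\big)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Condition on a realization of $H_{t-1}$ and drop the index $t$. Let $X_a=\mathbf 1\{B=a\}$ and $p_a=\Pr(B=a)=\Pr(A=a)$. Since $A$ is independent of $(B,R)$,
\begin{equation}\label{eq:match}
\E[R_B-R_A]=\sum_a\Cov(X_a,R_a),\qquad
\I(B;O)=\sum_ap_a\,\I(B;R_a)\ge\sum_ap_a\,\I(X_a;R_a).
\end{equation}

For rewards in $[0,1]$, Lemmas~\ref{lem:cov} and~\ref{lem:concave} give
\[
\eta\,\E[R_B-R_A]\le\I(B;O)+\sum_ag(p_a)\le\I(B;O)+\Lambda_K(\eta).
\]
Averaging over histories and summing over $t$ bounds the regret by $(C+T\Lambda_K(\eta))/\eta$. Take the infimum over $\eta$.

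For sub-Gaussian rewards, let $c_a=\Cov(X_a,R_a)$. If $0<p_a<1$, conditioning on $X_a=1$ or $X_a=0$ shifts the mean of $R_a$ by $c_a/p_a$ or $-c_a/(1-p_a)$, respectively. Applying \eqref{eq:sg} to both conditional laws gives
\[
c_a^2\le2\sigma^2p_a(1-p_a)\,\I(X_a;R_a),
\]
which is trivial if $p_a\in\{0,1\}$. Since $\sum_a(1-p_a)=K-1$, the Cauchy--Schwarz inequality and \eqref{eq:match} give $\E[R_B-R_A]\le\sqrt{2(K-1)\sigma^2\,\I(B;O)}$. Jensen's inequality over histories and timesteps completes the proof.
\end{proof}

\section{Properties of the Curve: Proof of Proposition~\ref{prop:phi}}\label{app:phi}

The function $\varphi_K$ is an infimum of nonnegative increasing affine functions, so it is nonnegative, concave and nondecreasing. Let $p=1/K$. The pair in \eqref{eq:J} has $\Cov(X,Y)=p(1-p)(\alpha-\beta)$, so Lemma~\ref{lem:cov} reads
\begin{equation}\label{eq:coin}
\eta(1-p)(\alpha-\beta)\le J_K(\alpha,\beta)+\Lambda_K(\eta).
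\end{equation}
Consequently, for all $\alpha,\beta\in[0,1]$,
\begin{equation}\label{eq:philower}
\varphi_K\big(J_K(\alpha,\beta)\big)\ge(1-p)(\alpha-\beta).
\end{equation}

(a) For $\eta>0$, the two posterior probabilities in the equality case of Lemma~\ref{lem:cov} are
\[
q=\Big(\sum_{j=0}^{K-1}e^{j\eta}\Big)^{-1}\qquad\text{and}\qquad q'=\Big(\sum_{j=0}^{K-1}e^{-j\eta}\Big)^{-1},
\]
and $0<q<p<q'<1$. Choose $r=\Pr(Y=1)\in(0,1)$ so that $(1-r)q+rq'=p$. This defines a pair of the form \eqref{eq:J} with $0<\beta<\alpha<1$. For this pair \eqref{eq:coin} is an equality, and hence so is \eqref{eq:philower}. Its information $h(p)-(1-r)h(q)-rh(q')$ is continuous in $\eta$, tends to $0$ as $\eta\to0$, and tends to $h(p)$ as $\eta\to\infty$. It therefore takes every value in $(0,h(p))$. When $K=2$ we get $\beta=q=1-\alpha$, which yields the stated formula for $\varphi_2$.

(b) Since $\Lambda_K(\eta)/\eta\to1-p$ as $\eta\to\infty$, we have $\varphi_K\le1-p$. Taking $(\alpha,\beta)=(1,0)$ in \eqref{eq:philower} gives $\varphi_K(h(p))\ge1-p$.

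(c) By (a) and (b), $\varphi_K(\delta)=(1-p)(\alpha-\beta)$ for some $\alpha>\beta$ with $J_K(\alpha,\beta)\le\delta$. Let $r=p\alpha+(1-p)\beta$. Pinsker's inequality is strict for distinct Bernoulli laws, so
\[
J_K(\alpha,\beta)=p\,\kl(\alpha\|r)+(1-p)\,\kl(\beta\|r)>2p(1-p)(\alpha-\beta)^2.
\]
This gives $\varphi_K(\delta)^2<(K-1)\delta/2$, and also $\varphi_K(0)=0$ by monotonicity. For the limit, take $\alpha=\frac12+(1-p)x$ and $\beta=\frac12-px$ in \eqref{eq:philower}. Then $J_K(\alpha,\beta)$ is continuous in $x$ and equals $(2+o(1))p(1-p)x^2$ as $x\to0$. \qed

\section{PS and LOS Regret Analysis: Proof of Theorems~\ref{thm:main} and~\ref{thm:ps}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Both $B_t^{\mathrm{PS}}$ and $B_t^\circ$ are functions of $(H_{t-1},R_{-t})$. By data processing and Lemma~\ref{lem:budget}, Theorem~\ref{thm:general} applies to both agents with $C=\Delta_{1:T}$. It remains to note that $\E[R_{t,B_t^\circ}]=\E[\max_a\mu_{t,a}]$ and, by Jensen's inequality,
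\[
\E[R_{t,B_t^{\mathrm{PS}}}]=\E\Big[\max_a\E[R_{t,a}\mid H_{t-1},R_{t+1:\infty}]\Big]\ge\E\Big[\max_a\E[R_{t,a}\mid R_{t+1:\infty}]\Big].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ps}]
Let $e_t=\E[R_{t,B_t^\circ}-R_{t,B_t^{\mathrm{PS}}}]$. Since $\I(B_t^{\mathrm{PS}};O_t\mid H_{t-1})\le G_t$, Theorem~\ref{thm:general} gives
\begin{equation}\label{eq:split}
\Reg{L}(T;\PS)\le\sqrt{2(K-1)\sigma^2T\textstyle\sum_tG_t}+\sum_te_t,
\end{equation}
where $\sigma=1/2$ for rewards in $[0,1]$.

Let $V_t=(H_{t-1},R_{t+1:\infty})$, and let $P$ be the law of $(V_t,B_t^\circ,R_t)$. Let $Q$ be the law with the same $(V_t,B_t^\circ)$ and $(V_t,R_t)$ marginals under which $B_t^\circ$ and $R_t$ are independent given $V_t$. Because $B_t^{\mathrm{PS}}$ maximizes the expected reward given $V_t$,
\begin{equation}\label{eq:et}
e_t\le\E_P[R_{t,B_t^\circ}]-\E_Q[R_{t,B_t^\circ}].
\end{equation}
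Also $\KL(P\|Q)=\I(B_t^\circ;R_t\mid V_t)\le E_t$, since $B^\circ_t$ is a function of $(V_t,R_{1:t-1})$.

For rewards in $[0,1]$, Pinsker's inequality gives $e_t\le\sqrt{E_t/2}$. By the Cauchy--Schwarz inequality, \eqref{eq:split} is then at most
\[
\sqrt{\Big(\frac{K-1}2+\frac12\Big)T\sum_t(G_t+E_t)},
\]
and Lemma~\ref{lem:budget} gives the first claim.

For sub-Gaussian rewards, let $m_a=\E[R_{t,a}\mid H_{t-1}]$ and $f=R_{t,B_t^\circ}-m_{B_t^\circ}$. The right-hand side of \eqref{eq:et} equals $\E_P[f]-\E_Q[f]$. Since $f^2\le\sum_a(R_{t,a}-m_a)^2$, the second moment of $f$ is at most $K\sigma^2$ under both laws. Thus
\[
e_t\le\Big(\int(\sqrt{dP}-\sqrt{dQ})^2\Big)^{1/2}\Big(\int f^2(\sqrt{dP}+\sqrt{dQ})^2\Big)^{1/2}\le\sqrt{4K\sigma^2E_t}.
\]
We conclude as before, using $2(K-1)+4K\le6K$.
\end{proof}

\section{Regret Lower Bound: Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first build a schedule for the good coin that no agent can track. We then embed it in a reversible bandit in which both oracles can read it.

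By Proposition~\ref{prop:phi} and the continuity of $\varphi_K$ on $(0,\infty)$, we can fix $0<\beta<\alpha<1$ such that
\[
J:=J_K(\alpha,\beta)<\delta
\qquad\text{and}\qquad
(1-1/K)(\alpha-\beta)>\varphi_K(\delta)-\epsilon/2.
\]
Fix $\zeta>0$ with $J+3\zeta<\delta$ and $3\zeta<\min\{\epsilon/4,1/2\}$.

\subsection{A Schedule That Cannot Be Tracked}

In the \emph{guessing game} for a random word $W\in\actions^n$, the agent selects $A_i$ in round $i=1,\dots,n$. She observes a fresh toss $Y_i$ with bias $\alpha$ if $A_i=W_i$ and bias $\beta$ otherwise. A round with $A_i=W_i$ is a \emph{hit}.

\begin{lemma}\label{lem:code}
For all large $n$, there is a random word $W\in\actions^n$ with the same law as its reversal such that $\Ent(W)\le n(J+3\zeta)$ and every policy makes at most $n(1/K+3\zeta)$ hits in expectation.
\end{lemma}

\begin{proof}
Let $Q$ be the law of $n$ independent tosses with bias $\alpha/K+\beta(1-1/K)$. For $w,a\in\actions^n$ and $y\in\{0,1\}^n$, let $P(y\mid w,a)$ be the probability of outcomes $y$ under word $w$ and fixed actions $a$. Call $(w,a,y)$ \emph{typical} if
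\[
\frac{P(y\mid w,a)}{Q(y)}\le b:=e^{n(J+\zeta)}
\qquad\text{and}\qquad
|\{i:w_i=a_i\}|\le n(1/K+\zeta).
\]
Let $f(w,a,y)$ equal $P(y\mid w,a)/Q(y)$ on typical triples and $0$ elsewhere. Let $\bar f(a,y)$ be its average over uniform $w\in\actions^n$. The average of $P(y\mid w,a)$ over $w$ is $Q(y)$. Hence $\bar f\le1$, and the average of $f^2$ is at most $b$.

Draw $N=\lceil e^{n(J+2\zeta)}\rceil$ independent uniform words $w^1,\dots,w^N$. Chernoff's method, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives for each fixed $(a,y)$
\[
\Pr\Big(\frac1N\sum_jf(w^j,a,y)\le\bar f(a,y)-\zeta\Big)\le e^{-N\zeta^2/(2b)}\le\exp\big(-\zeta^2e^{n\zeta}/2\big).
\]
The same bound holds for the reversed words. There are only $(2K)^n$ pairs $(a,y)$, so for large $n$ some list avoids all of these events. Fix such a list, and let $W$ be a uniformly chosen entry, reversed with probability $1/2$. Then $\Ent(W)\le\ln(2N)\le n(J+3\zeta)$ for large $n$, and
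\[
\E[f(W,a,y)]\ge\bar f(a,y)-\zeta\qquad\text{for all }(a,y).
\]

By conditioning on the seeds, it suffices to consider a deterministic policy. Let $a(y)$ be the actions it takes along outcomes $y$. Under word $w$ it observes $y$ with probability $P(y\mid w,a(y))$. Therefore
\[
\Pr\big((W,A_{1:n},Y_{1:n})\text{ is typical}\big)
=\sum_yQ(y)\,\E[f(W,a(y),y)]
\ge\sum_yQ(y)\bar f(a(y),y)-\zeta.
\]
The last sum is the probability of a typical triple when the word is uniform on all of $\actions^n$. In that case the pairs $(\mathbf 1\{A_i=W_i\},Y_i)$ are i.i.d.\ copies of the pair in \eqref{eq:J}, whatever the policy. The log-likelihood ratio is then a sum of i.i.d.\ terms with mean $J$. By the law of large numbers, the sum exceeds $1-\zeta$ for large $n$, uniformly over policies.

So the triple is typical with probability at least $1-2\zeta$, and the expected number of hits is at most $n(1/K+\zeta)+2\zeta n$.
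\end{proof}

\subsection{The Bandit}

Identify $\actions^n$ with the integers modulo $m=K^n$. A \emph{marker} for a word $w$ is the following reward vector. Draw a fresh $U$ uniformly from $\{0,\dots,m-1\}$. The first action pays $(1+U)/(m+1)$, and every other action pays $(1+((U+w)\bmod m))/(m+1)$. The vector determines $w$. Each single coordinate lies in $(0,1)$, has mean $1/2$, and has a law that does not depend on $w$.

A \emph{block} consists of $n+2$ reward vectors, generated independently given a word $W$ from Lemma~\ref{lem:code}:
\begin{itemize}
\item a marker for $W$;
\item $n$ inner vectors, the $i$-th of which has independent Bernoulli coordinates with mean $\alpha$ at action $W_i$ and $\beta$ elsewhere;
\item a marker for the reversal of $W$.
\end{itemize}
Concatenate a two-sided sequence of i.i.d.\ blocks, shift it by an independent uniform phase in $\{0,\dots,n+1\}$, and keep the positive times.

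\paragraph{Reversibility}
The law of a block is invariant under reversal. The two-sided process is thus invariant under both shifts and reflection, so the bandit is reversible.

\paragraph{Predictive Information}
Let $Z$ consist of the phase and the words of the first $\lceil T/(n+2)\rceil+1$ blocks, starting with the block that contains time $1$. For $t\le T$, the vector $R_t$ is independent of $R_{-t}$ given $Z$. Hence
\[
\Delta_{1:T}\le\sum_{t=1}^T\I(Z;R_t\mid R_{1:t-1})\le\Ent(Z)\le\ln(n+2)+\Big(\frac T{n+2}+2\Big)n(J+3\zeta).
\]
This is at most $\delta T$ for large $T$.

\paragraph{Regret}
Markers can be recognized because their entries are not binary. Consider the rule that finds the latest marker before time $t$, say at time $t-i$, decodes its word, and plays the $i$-th letter. It plays the first action if there is no such letter. This rule is a function of $R_{1:t-1}$, so the hindsight oracle earns at least as much in expectation. The mirror-image rule uses the next marker, and the foresight oracle earns at least as much as it does.

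Condition on the phase and consider a block contained in $\{1,\dots,T\}$. At its two markers, both rules and every agent earn $1/2$ in expectation. At each inner timestep, both rules earn $\alpha$ in expectation. Before the inner timesteps, an agent has seen only earlier blocks and one coordinate of the opening marker. These observations are independent of $W$ and of the inner vectors, so she plays the guessing game with a randomized policy. By Lemma~\ref{lem:code}, she trails either rule by at least $n(\alpha-\beta)(1-1/K-3\zeta)$ in this block.

There are at least $T/(n+2)-2$ complete blocks and at most $2(n+2)$ other timesteps. Both regrets are therefore at least
\[
\Big(\frac T{n+2}-2\Big)\,n\,(\alpha-\beta)\Big(1-\frac1K-3\zeta\Big)-2(n+2).
\]
We have $(\alpha-\beta)(1-1/K-3\zeta)>\varphi_K(\delta)-3\epsilon/4$. Choosing first $n$ and then $T_0$ large enough completes the proof. \qed

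\section{Future Actions as the Learning Target: Proof of Theorem~\ref{thm:actions}}\label{app:actions}

Apply Lemma~\ref{lem:telescope} with $Z_t=B_{t:T}$ for $t\ge1$ and $Z_0=Z_1$. This gives
\[
\sum_t\I(B_t;O_t\mid H_{t-1})\le\sum_t\I(B_{t:T};O_t\mid H_{t-1})\le\Theta_T(B),
\]
so Theorem~\ref{thm:general} applies with $C=\Theta_T(B)$. Replacing $B_{t:T}$ by $B_{1:T}$ in each term of $\Theta_T(B)$ and using the chain rule gives $\Theta_T(B)\le\I(B_{1:T};R_{1:T})\le\Ent(B_{1:T})$.

The sequence $B^{\mathrm F}_{t:T}$ is a function of $R_{t+1:\infty}$, so data processing gives $\Theta_T(B^{\mathrm F})\le\Delta_{1:T}$. Finally, $\sum_t\E[R_{t,B_t^{\mathrm F}}-R_{t,A_t}]$ is the foresight regret. \qed

\section{Gaussian Bandits: Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

\begin{lemma}\label{lem:gauss}
Let $\chi$ be a countable family of random variables and $Y\in\mathbb R^K$, jointly Gaussian, with $\Var(Y_a)\le\sigma^2$. Let $B\in\actions$ be a function of $\chi$, and let $p_a=\Pr(B=a)$. Then
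\[
\E[Y_B]-\sum_ap_a\E[Y_a]\le2\sigma\sqrt{\Ent(B)\sum_ap_a\,\I(\chi;Y_a)}.
\]
\end{lemma}

\begin{proof}
The variable $\nu_a=\E[Y_a\mid\chi]$ is Gaussian; call its variance $s_a^2$. If $s_a>0$, then
\[
\I(\chi;Y_a)\ge\I(\nu_a;Y_a)=-\tfrac12\ln\big(1-s_a^2/\Var(Y_a)\big).
\]
So $s_a^2\le2\sigma^2\,\I(\chi;Y_a)$ in all cases. Conditioning on $B=a$ changes the law of $\nu_a$ by a divergence of at most $\ln(1/p_a)$. By \eqref{eq:sg}, the left-hand side of the claim is
\[
\sum_{a:p_a>0}p_a\big(\E[\nu_a\mid B=a]-\E[\nu_a]\big)\le\sum_{a:p_a>0}p_as_a\sqrt{2\ln(1/p_a)}\le\sqrt{2\Ent(B)\sum_ap_as_a^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Assume that $\Delta_{1:T}<\infty$. Actions depend only on past observations and independent seeds. Conditioning on a history therefore amounts to conditioning on the observed coordinates. The reward process remains Gaussian with variances at most $\sigma^2$, and the same is true after further conditioning on $R_{t+1:\infty}$.

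Let
\[
r_t=\E[R_{t,B_t^\circ}-R_{t,A_t}],\qquad u_t=\Pr(A_t\ne B_t^\circ),\qquad\kappa(u)=u\ln(eK/u).
\]
The function $\kappa$ is concave and increasing on $[0,1]$. Since $A_t$ and $B_t^\circ$ are independent given $H_{t-1}$, we have $\Ent(A_t\mid H_{t-1})\le\Ent(A_t\mid B_t^\circ)$ and $\Ent(B_t^\circ\mid H_{t-1})\le\Ent(B_t^\circ\mid A_t)$. By Fano's inequality, both entropies are at most
\[
k_t:=\min\{\ln K,\kappa(u_t)\}.
\]

Apply Lemma~\ref{lem:gauss} given $H_{t-1}$, with $Y=R_t$ and $\chi$ the agent's learning target. Then average over histories using the Cauchy--Schwarz inequality. For LOS, where $\chi=R_{-t}$, the proof of Lemma~\ref{lem:budget} bounds the information term by $G_t+E_t$, so $r_t\le2\sigma\sqrt{k_t(G_t+E_t)}$. For PS, where $\chi=R_{t+1:\infty}$, we get
\[
\E[R_{t,B_t^{\mathrm{PS}}}-R_{t,A_t}]\le2\sigma\sqrt{k_tG_t}.
\]
For PS, apply the lemma once more given $V_t=(H_{t-1},R_{t+1:\infty})$, with $\chi=R_{1:t-1}$ and $B=B_t^\circ$. Using \eqref{eq:et}, $\I(\chi;Y_a)\le\I(\chi;Y)$ and $\Ent(B_t^\circ\mid V_t)\le k_t$, we get $e_t\le2\sigma\sqrt{k_tE_t}$. Thus, for both agents,
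\[
r_t\le\sqrt{8\sigma^2k_t(G_t+E_t)}.
\]

Let $r$ and $u$ be the averages of $r_t$ and $u_t$ over $t\le T$, and let $\delta=\Delta_{1:T}/T$. Lemma~\ref{lem:budget}, the Cauchy--Schwarz inequality and the concavity of $\kappa$ give
\begin{equation}\label{eq:self}
r^2\le8\sigma^2\delta\min\{\ln K,\kappa(u)\}.
\end{equation}
Since $\Reg{L}(T;\pi)=Tr$, this proves the first claim.

For the second claim, let $d_t$ be the difference between the two largest coordinates of $\mu_t$. Since $A_t$ is independent of $R_t$ given $R_{-t}$,
\[
r_t=\E[\mu_{t,B_t^\circ}-\mu_{t,A_t}]\ge\int_0^\infty\Pr(d_t>z,\ A_t\ne B_t^\circ)\,dz\ge\int_0^\infty(u_t-Mz)_+\,dz=\frac{u_t^2}{2M}.
\]
Put $x=2Mr$ and $y=M^2\sigma^2\delta$, so that $\ell=\ln(eK(1+1/y))$. By Jensen's inequality $u\le v:=\min\{1,\sqrt x\}$, and \eqref{eq:self} gives $x^2\le32y\,\kappa(v)$.

If $x>y^{2/3}$, then $v\ge\min\{1,y^{1/3}\}\ge(1+1/y)^{-1}$. Hence $\kappa(v)\le\sqrt x\,\ell$ and $x\le(32y\ell)^{2/3}$. If $x\le y^{2/3}$, the same conclusion holds because $\ell\ge1$. Since $32^{2/3}/2<6$, we obtain $r\le6M^{1/3}(\sigma^2\delta\ell)^{2/3}$. Multiplying by $T$ completes the proof.
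\end{proof}

\end{document}
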